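# A Short Proof of Perfect Recovery in Hierarchical Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks are often modeled as collections of densely connected subgraphs, some of which share a common structure. Lyzinski, Tang, Athreya, Park and Priebe proved that a spectral algorithm recovers these subgraphs exactly in the hierarchical stochastic blockmodel, and that it consistently estimates their pairwise dissimilarities. The difficult step is a uniform bound on the rows of the adjacency spectral embedding when eigenvalues may coincide. We derive this bound from two matrix identities and then prove the recovery theorem and its multilevel extension. The argument needs only Weyl's inequality and the matrix Bernstein inequality, and it never introduces the eigenvectors of the edge probability matrix. The row bound holds at every sparsity and improves the original by a factor of $\log n$.

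## 1 Introduction

In a social network or a connectome, one wants both to locate the communities and to decide which of them resemble one another. Lyzinski et al. [1] treat these questions together. They embed the graph, cluster the embedded vertices, compare the resulting subgraphs with a kernel statistic, and recurse. Their main theorem [1, Theorem 9] says that in a two-level hierarchical stochastic blockmodel (HSBM) no vertex is misassigned and the dissimilarity matrix is consistently estimated.

Nearly all the work lies in showing that *every* embedded vertex is close to its latent position [1, Theorems 5 and 15]. This had been proved in [2] for distinct eigenvalues, but repeated subgraphs tend to produce repeated eigenvalues. Table 1 lists several routes to row-wise estimates that are now available. Some give sharper rates for sparse graphs than either [1] or the present paper.

| Reference | Main ingredients |
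|---|---|
| [1] | Davis–Kahan theorem, three approximate commutation estimates, five-term expansion |
| [3] | Procrustean decomposition, $\sin\Theta$ bounds |
| [4] | Davis–Kahan theorem, Neumann series, approximate commutation, bounds on powers of the noise |
| [5] | Davis–Kahan theorem, leave-one-out matrices |
| [6] | Polynomial approximation of spectral projections, for symmetric blockmodels |
| [7] | Isotropic local laws |
| This paper | Identities (1) and (2) |

*Table 1. Approaches to row-wise spectral estimates. Each also uses concentration inequalities.*

The usual proof aligns the eigenvectors of the adjacency matrix $A$ with those of the edge probability matrix $P$. It must then show that the aligning matrix almost commutes with the square roots of the eigenvalues. We avoid both steps by working with the latent positions directly. Write $A=YY^\top+E$, let $\hat X=U\Lambda^{1/2}$ be the embedding, and set $M=Y^\top U\Lambda^{-1/2}$. The equation $AU=U\Lambda$ gives

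$$\hat X=YM+EYM\Lambda^{-1}+E^2U\Lambda^{-3/2},\tag{1}$$

$$M^\top M=I-\Lambda^{-1/2}U^\top EU\Lambda^{-1/2}.\tag{2}$$

By (2), $M$ is nearly orthogonal, whatever the multiplicities of the eigenvalues. In (1), each row of $EY$ is a sum of independent vectors, and the last term is small even in spectral norm.

Both ingredients have precedents. Identity (1) is a truncated form of the "Neumann trick" used in [8] and [4], and [4] is the closest argument for graphs that we know. The matrix $M$ is the analogue of the data-dependent rotation used for factor models by Bai and Ng [9], whose asymptotic orthogonality is also known in that setting (see [10]). Our contribution is to observe that (2) and a single substitution prove the whole bound of [1], with no eigenspace perturbation theory. The model and algorithms are those of [1]. Our analysis of the seeds condenses [1, Proposition 19], and the continuity argument for the kernel statistic follows [11, Section 3.1].

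Section 2 gives the definitions and states the row bound and the clustering lemma. Section 3 deduces the main theorem, and Section 4 extends it to several levels. The appendix proves the row bound and the clustering lemma.

## 2 Background

**Notation.** We write $B_i$ for the $i$th row of a matrix $B$, regarded as a column vector. The spectral norm is $\|B\|$, and $\|B\|_{2\to\infty}=\max_i\|B_i\|$. Directly from the definitions,

$$\|B\|_{2\to\infty}\le\|B\|,\qquad \|BC\|_{2\to\infty}\le\|B\|_{2\to\infty}\|C\|.\tag{3}$$

Eigenvalues $\lambda_1,\lambda_2,\dots$ of a symmetric matrix are listed in decreasing order.

As in [1], events hold *asymptotically almost surely* (a.a.s.) if, for each $c>0$, their probability is at least $1-n^{-c}$ for all large $n$. We write $V_n\lesssim b_n$ if for each $c>0$ there is a constant $C$ such that $\mathbb P(V_n\le Cb_n)\ge1-n^{-c}$ for all large $n$. Constants may depend on $c$, the latent distribution and the kernel, but not on $n$ or the sparsity factor.

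**Definition 1 (Random dot product graph).** Fix a distribution $F$ on $\mathbb R^D$ such that $\langle x,x'\rangle\in[0,1]$ for all $x,x'$ in its support, and let $\rho=\rho_n\in(0,1]$. Draw the rows $X_1,\dots,X_n$ of $X$ independently from $F$. Given $X$, join each pair $i<j$ independently with probability $\rho\langle X_i,X_j\rangle$. If $A$ is the adjacency matrix, we write $(X,A)\sim\mathrm{RDPG}(F,\rho)$.

Note that $\|X_i\|\le1$. Put $\Delta=\mathbb E[X_1X_1^\top]$, whose range is the span of the support of $F$. A *$d$-frame for $F$* is a $D\times d$ matrix with orthonormal columns in this range.

**Remark 1.** If $d=\operatorname{rank}\Delta$, every $d$-frame $W$ satisfies $(XW)(XW)^\top=XX^\top$. The matrices $XW$ are then equally valid choices of latent positions, and the graph cannot distinguish among them. If also $d=D$, the frames are the orthogonal matrices.

**Definition 2 (Two-level HSBM).** An $\mathrm{RDPG}(F,\rho)$ is a two-level HSBM if $F=\sum_{r=1}^R\pi_rF_r$, where $R\ge2$, all $\pi_r>0$, and each $F_r$ has finite support. The vertices drawn from $F_r$ induce the subgraph $H_r$. We denote their number by $n_r$, their latent position matrix by $X^{(r)}$, and the second moment matrix of $F_r$ by $\Delta_r$. Two subgraphs have the same *motif* if an orthogonal map carries one of their distributions to the other.

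**Assumption 1 (Affinity).** There are constants $p<q$ with the following property. For $x\in\operatorname{supp}F_r$ and $x'\in\operatorname{supp}F_s$, the product $\langle x,x'\rangle$ is at least $q$ if $r=s$, and at most $p$ otherwise.

The additional subspace assumption of [1] will not be needed.

**Definition 3 (Adjacency spectral embedding).** The embedding of a symmetric matrix $A$ into $\mathbb R^d$ is $\hat X=U\Lambda^{1/2}$. Here the diagonal matrix $\Lambda$ lists the $d$ largest eigenvalues of $|A|=(A^2)^{1/2}$ in decreasing order, and $U$ holds any corresponding orthonormal eigenvectors.

**Theorem 4.** *Let $(X,A)\sim\mathrm{RDPG}(F,\rho)$, and let $\hat X$ be the embedding of $A$ into $\mathbb R^d$, where $1\le d\le\operatorname{rank}\Delta$. Then, with the minimum taken over $d$-frames for $F$,*

$$\min_W\|\hat X-\sqrt\rho\,XW\|_{2\to\infty}\lesssim\frac{\log n}{\sqrt{n\rho}}.$$

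The case $d=D=\operatorname{rank}\Delta$ implies [1, Theorems 5 and 15], where the bound is $C\sqrt d\,\log^2n/\sqrt{n\rho}$. The spare logarithm absorbs the dependence of our constant on $c$.

Point clouds $Z$ and $Z'$, with $m$ and $m'$ rows, are compared by the statistic of [12, 11]:

$$T(Z,Z')=\frac{\sum_{i\ne j}\kappa(Z_i,Z_j)}{m(m-1)}-\frac{2\sum_{i,j}\kappa(Z_i,Z'_j)}{mm'}+\frac{\sum_{i\ne j}\kappa(Z'_i,Z'_j)}{m'(m'-1)}.$$

Here $\kappa(x,y)=g(\|x-y\|)$ with $g$ continuous. The standard choice is the Gaussian kernel, $g(t)=e^{-t^2/\sigma^2}$.

We now recall the procedure of [1]. As there, $R$ and the embedding dimensions are given. We allow any dimensions $1\le d_r\le\operatorname{rank}\Delta_r$ for the subgraphs. Their embeddings and frames are padded with zero columns to a common width when necessary.

**Algorithm 1 (Detection and comparison).**

1. Compute the embedding $\hat X$ of $A$ in dimension $\operatorname{rank}\Delta$.
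2. Apply Algorithm 2 to obtain induced subgraphs $\hat H_1,\dots,\hat H_R$.
3. Embed $\hat H_r$ in dimension $d_r$ and divide by $\sqrt\rho$, obtaining $Z^{(r)}$.
4. Compute $\hat S_{rs}=T(Z^{(r)},Z^{(s)})$.
5. Group the subgraphs by dissimilarity, and recurse on representatives if further levels remain.

**Algorithm 2 (Seeded clustering).**

1. Start with any list of $R$ rows of $\hat X$, called seeds. The list may contain repetitions at any stage.
2. For $i=1,\dots,n$, find two distinct positions in the list whose seeds have the largest inner product, say $\beta$. If $\langle\hat X_i,y\rangle\le\beta$ for every seed $y$, overwrite one of these two positions with $\hat X_i$.
3. Assign each vertex to the final seed with which its row has the largest inner product.

From now on put $\varepsilon_n=\log n/(\rho\sqrt n)$. The condition $\varepsilon_n\to0$ holds for $\rho=1$, which is the setting of [1, Theorem 9]. It also holds throughout the range $n\rho=\Omega(\sqrt n\log^2n)$ discussed in that paper.

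**Lemma 5.** *In a two-level HSBM satisfying Assumption 1 with $\varepsilon_n\to0$, a.a.s. Algorithm 2 returns $H_1,\dots,H_R$, up to relabeling, for every initial list of seeds.*

## 3 Recovering the structure of a two-level HSBM

We can now prove the main theorem of [1].

**Theorem 6.** *Consider a two-level HSBM satisfying Assumption 1 with $\varepsilon_n\to0$. After relabeling, the output of Algorithm 1 has the following properties.*

*(i) A.a.s., $\hat H_r=H_r$ for all $r$.*

*(ii) There are random $d_r$-frames $W_r$ for $F_r$ such that the true dissimilarities*

$$S_{rs}=T(X^{(r)}W_r,X^{(s)}W_s)$$

*satisfy $\max_{r,s}|\hat S_{rs}-S_{rs}|\le\delta$ a.a.s. for every $\delta>0$. If $g$ is Lipschitz, then $\max_{r,s}|\hat S_{rs}-S_{rs}|\lesssim\varepsilon_n$.*

*Proof.* Part (i) is Lemma 5.

Conditionally on the subgraph memberships, $H_r$ is an $\mathrm{RDPG}(F_r,\rho)$ on $n_r$ vertices. By Bernstein's inequality, stated as (7) in the appendix, $n_r\ge n\pi_r/2$ a.a.s. Apply Theorem 4 to each true subgraph $H_r$ and intersect the resulting events with that of (i). This gives frames $W_r$ such that

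$$\eta:=\max_r\|Z^{(r)}-X^{(r)}W_r\|_{2\to\infty}\lesssim\varepsilon_n.$$

Let $\omega$ be the modulus of continuity of $g$ on $[0,4]$. Moving every point by at most $\eta$ changes every distance by at most $2\eta$, and the absolute values of the coefficients in $T$ sum to $4$. Hence, when $\eta\le1$, every orthogonal $Q$ satisfies

$$\big|T(Z^{(r)},Z^{(s)}Q)-T(X^{(r)}W_r,X^{(s)}W_sQ)\big|\le4\omega(2\eta).\tag{4}$$

Taking $Q=I$ proves (ii). ∎

**Remark 2.** The frames in (ii) make explicit the choice of latent positions that is left implicit in [1]. They cannot be omitted. If $F_r$ and $F_s$ are point masses at vectors of length $a$, then $\hat S_{rs}$ approaches either $0$ or $2g(0)-2g(2a)$, according to the signs chosen for the two eigenvectors.

The two-sample theorem of [11], which [1] invokes at this step, assumes distinct eigenvalues. In that case, with $d_r=\operatorname{rank}\Delta_r$, our frames may be taken deterministic up to column signs. Indeed, $W_r^\top\Delta_rW_r$ is within $o(1)$ of the ordered diagonal matrix $Z^{(r)\top}Z^{(r)}/n_r$. By compactness, $W_r$ approaches the set of ordered eigenbases of the range of $\Delta_r$, and these differ only in signs.

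To identify motifs without a condition on the eigenvalues, one can minimize over the alignment. Aligning the embeddings before computing $T$ is also the approach of [13].

**Corollary 7.** *In Theorem 6, let $\kappa$ be Gaussian and $d_r=\operatorname{rank}\Delta_r$. Then a.a.s., for all $r,s$, the subgraphs $H_r$ and $H_s$ have the same motif if and only if*

$$\min_{Q\text{ orthogonal}}T(Z^{(r)},Z^{(s)}Q)\le\sqrt{\varepsilon_n}.$$

*Proof.* Let $\mu_Q$ be the image of $F_r$ under $W_r^\top$ minus the image of $F_s$ under $(W_sQ)^\top$. Put

$$m_{rs}=\min_Q\iint\kappa\,d\mu_Q\,d\mu_Q.$$

The minimum is attained by compactness. It does not depend on the frames, because $\kappa$ is radial. Gaussian kernel matrices at distinct points are positive definite, so $m_{rs}\ge0$, with equality exactly when some $\mu_Q$ vanishes. That happens exactly when the motifs agree.

By (7), the empirical frequency of each atom of $F_r$ or $F_s$ differs from its probability by $\lesssim\sqrt{\log n/n}$. Including the terms $i=j$ in the first and third averages of $T$ changes it by $\lesssim1/n$. Therefore, uniformly in $Q$,

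$$\Big|T(X^{(r)}W_r,X^{(s)}W_sQ)-\iint\kappa\,d\mu_Q\,d\mu_Q\Big|\lesssim\varepsilon_n.$$

By (4), the minimum in the statement differs from the constant $m_{rs}$ by $\lesssim\varepsilon_n$. Since $\varepsilon_n\ll\sqrt{\varepsilon_n}\to0$, the claim follows. ∎

This rule takes the place of the clustering of $p$-values in [1, Corollary 10]. We make no claim about those $p$-values.

## 4 The multilevel case

**Definition 8 (Multilevel HSBM).** Fix a finite rooted tree with a finitely supported distribution $F_v$ at each node. At each internal node, $F_v$ is a mixture, with positive weights, of the distributions at its two or more children. A multilevel HSBM is an RDPG whose distribution is the one at the root. Each vertex is sampled by descending the tree, and the vertices passing through $v$ induce the subgraph $H_v$.

**Assumption 2 (Multilevel affinity).** The mixture at each internal node satisfies Assumption 1, with constants that may depend on the node.

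Thus affinity and rank always refer to the edge probabilities of the induced subgraph itself. The next result is [1, Theorem 12].

**Theorem 9.** *Suppose Assumption 2 holds and $\varepsilon_n\to0$. Run Algorithm 1 recursively, with the number of children and the dimensions given at each node. Then the conclusions of Theorem 6 hold simultaneously at all internal nodes visited, even if the recursion visits every node. The same is true of Corollary 7 under its hypotheses.*

*Proof.* Given its vertex set, $H_v$ is an $\mathrm{RDPG}(F_v,\rho)$, and a.a.s. it contains at least a fixed positive fraction of the vertices. Apply Theorem 6, or Corollary 7, to the true subgraph $H_v$ at each internal node, and intersect these finitely many events. On the intersection, a call whose input is $H_v$ returns exactly the subgraphs at the children of $v$. By induction from the root, every call receives a true subgraph. ∎

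## 5 Conclusion

The recovery theorem of [1] follows from the eigenvector equation and one concentration inequality. Repeated eigenvalues need no special treatment, because the aligning matrix is read off from the embedding and identity (2) shows that it is nearly orthogonal. The restriction to average degree well above $\sqrt n\log n$ comes from bounding the last term of (1) in spectral norm. For row-wise estimates that remain useful at much lower degrees, see [4, 5, 7].

## References

[1] V. Lyzinski, M. Tang, A. Athreya, Y. Park and C. E. Priebe, "Community detection and classification in hierarchical stochastic blockmodels," *IEEE Trans. Netw. Sci. Eng.* 4, 2017. arXiv:1503.02115.

[2] V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya and C. E. Priebe, "Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding," *Electron. J. Stat.* 8, 2014.

[3] J. Cape, M. Tang and C. E. Priebe, "The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics," *Ann. Statist.* 47, 2019. arXiv:1705.10735.

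[4] J. Cape, M. Tang and C. E. Priebe, "Signal-plus-noise matrix models: eigenvector deviations and fluctuations," *Biometrika* 106, 2019. arXiv:1802.00381.

[5] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.* 48, 2020. arXiv:1709.09565.

[6] X. Mao and J. Zhang, "On the power of SVD in the stochastic block model," *NeurIPS*, 2023. arXiv:2309.15322.

[7] F. Liu, K. Wang and W. Wang, "Geometric bias in eigenspace perturbation under random heterogeneous noise," arXiv:2606.11263, 2026.

[8] J. Eldridge, M. Belkin and Y. Wang, "Unperturbed: spectral analysis beyond Davis–Kahan," *Algorithmic Learning Theory*, 2018. arXiv:1706.06516.

[9] J. Bai and S. Ng, "Determining the number of factors in approximate factor models," *Econometrica* 70, 2002.

[10] J. Fan, Y. Liao and M. Mincheva, "Large covariance estimation by thresholding principal orthogonal complements," *J. R. Stat. Soc. B* 75, 2013.

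[11] M. Tang, A. Athreya, D. L. Sussman, V. Lyzinski and C. E. Priebe, "A nonparametric two-sample hypothesis testing problem for random graphs," *Bernoulli* 23, 2017. arXiv:1409.2344.

[12] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.* 13, 2012.

[13] J. Agterberg, M. Tang and C. E. Priebe, "Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes," arXiv:2012.09828.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12, 2012.

## Appendix

### Proof of Theorem 4

We first prove a deterministic estimate. It uses Weyl's inequality, which states that $|\lambda_k(P+E)-\lambda_k(P)|\le\|E\|$ for symmetric $P$ and $E$.

**Lemma 10.** *Let $A=YY^\top+E$ with $E$ symmetric. Suppose that $\lambda_d(YY^\top)\ge2\gamma$ and $\|E\|<\gamma$, and let $\hat X$ be the embedding of $A$ into $\mathbb R^d$. Then some matrix $W$ with $d$ orthonormal columns in the row space of $Y$ satisfies*

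$$\|\hat X-YW\|_{2\to\infty}\le\frac{\|Y\|_{2\to\infty}\|E\|+2\|EY\|_{2\to\infty}}{\gamma}+\frac{\|E\|^2}{\gamma^{3/2}}.\tag{5}$$

*Proof.* Weyl's inequality gives $\lambda_d(A)>\gamma$ and $\lambda_n(A)>-\gamma$. So the $d$ largest eigenvalues of $|A|$ come only from positive eigenvalues of $A$, and we have $AU=U\Lambda$ and $\|\Lambda^{-1}\|<1/\gamma$. With $M=Y^\top U\Lambda^{-1/2}$,

$$\hat X=AU\Lambda^{-1/2}=YM+E\hat X\Lambda^{-1}.$$

Substituting this equation into its own right-hand side gives (1). Moreover,

$$M^\top M=\Lambda^{-1/2}U^\top(A-E)U\Lambda^{-1/2}=I-\Lambda^{-1/2}U^\top EU\Lambda^{-1/2},$$

which is (2). Every singular value $\sigma$ of $M$ therefore satisfies

$$|\sigma-1|\le|\sigma^2-1|\le\|E\|/\gamma<1.$$

Let $W=M(M^\top M)^{-1/2}$ be the matrix obtained by replacing these singular values by $1$. Its columns are orthonormal and lie in the row space of $Y$. Also $\|M-W\|\le\|E\|/\gamma$ and $\|M\|\le2$. By (1),

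$$\hat X-YW=Y(M-W)+EYM\Lambda^{-1}+E^2U\Lambda^{-3/2}.$$

Applying (3) to each term gives (5). ∎

The probabilistic input is the matrix Bernstein inequality [14, Theorem 1.6]. Let $N_1,N_2,\dots$ be finitely many independent, mean-zero $a\times b$ random matrices with $\|N_k\|\le1$. If $\sum_k\mathbb E N_kN_k^\top$ and $\sum_k\mathbb E N_k^\top N_k$ both have norm at most $v$, then for $t>0$,

$$\mathbb P\Big(\Big\|\sum_kN_k\Big\|\ge t\Big)\le(a+b)\exp\Big(-\frac{t^2/2}{v+t/3}\Big).\tag{6}$$

For $a,b\le n$, it follows that, with a constant depending only on $c$,

$$\Big\|\sum_kN_k\Big\|\lesssim\sqrt{v\log n}+\log n.\tag{7}$$

*Proof of Theorem 4.* Put $Y=\sqrt\rho X$, $E=A-YY^\top$ and $\gamma=n\rho\lambda_d(\Delta)/4$. We apply (7) three times.

* The matrices $X_iX_i^\top-\Delta$ have norm at most $1$, so we may take $v=n$. By Weyl's inequality, $\lambda_d(YY^\top)=\rho\lambda_d(X^\top X)\ge2\gamma$ a.a.s.
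* Given $X$, the off-diagonal part of $E$ is $\sum_{i<j}E_{ij}(e_ie_j^\top+e_je_i^\top)$. The expected squares of the summands add up to a diagonal matrix with entries $\sum_{j\ne i}\operatorname{Var}(A_{ij}\mid X)\le n\rho$. We may take $v=n\rho$.
* Given $X$, for each $i$ the sum $\sum_{j\ne i}E_{ij}X_j$ also admits $v=n\rho$, since $\|X_j\|\le1$. We take a union bound over $i$.

The diagonal of $E$ contributes at most $1$ to $\|E\|$ and to $\|EX\|_{2\to\infty}$. Thus for each $c>0$ there is a $K\ge1$ such that, for large $n$ and with probability at least $1-n^{-c}$,

$$\lambda_d(YY^\top)\ge2\gamma,\qquad \max\{\|E\|,\|EX\|_{2\to\infty}\}\le t:=K\big(\sqrt{n\rho\log n}+\log n\big).$$

We work on this event.

If $t<\gamma$, then $\log n<n\rho$, so $t\le2K\sqrt{n\rho\log n}$. The rows of $Y$ lie in the range of $\Delta$, so Lemma 10 supplies a $d$-frame $W$ with

$$\|\hat X-YW\|_{2\to\infty}\le\frac{3\sqrt\rho\,t}{\gamma}+\frac{t^2}{\gamma^{3/2}}=O\Big(\sqrt{\frac{\log n}{n}}+\frac{\log n}{\sqrt{n\rho}}\Big)=O\Big(\frac{\log n}{\sqrt{n\rho}}\Big).$$

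If $t\ge\gamma$, then $n\rho=O(\log n)$ and any $d$-frame will do. Indeed, $\|\hat X\|^2=\|A\|\le n\rho+t=O(\log n)$, so

$$\|\hat X-YW\|_{2\to\infty}\le\|\hat X\|+1=O(\sqrt{\log n})=O\Big(\frac{\log n}{\sqrt{n\rho}}\Big).\qquad∎$$

### Proof of Lemma 5

Apply Theorem 4 with $d=\operatorname{rank}\Delta$. It gives a frame $W$ with $\eta:=\|\rho^{-1/2}\hat X-XW\|_{2\to\infty}\lesssim\varepsilon_n$. By Remark 1, for all $i$ and $j$, including $i=j$,

$$\big|\rho^{-1}\langle\hat X_i,\hat X_j\rangle-\langle X_i,X_j\rangle\big|\le2\eta+\eta^2.$$

A.a.s. the right-hand side is less than $(q-p)/2$ and every $H_r$ is nonempty. Put $\theta=\rho(p+q)/2$. On this event, two rows have inner product greater than $\theta$ if they come from the same subgraph, and less than $\theta$ otherwise. Consider one iteration of Step 2 of Algorithm 2.

* Suppose some subgraph has no seed. Then two seeds share a subgraph, so $\beta>\theta$ and the maximizing pair shares a subgraph. Overwriting one member of that pair leaves every represented subgraph represented. A row from an unrepresented subgraph has inner product less than $\theta$ with every seed, so it is accepted.
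* Suppose every subgraph has a seed. Then each has exactly one, so $\beta<\theta$. The current row has inner product greater than $\theta$ with the seed from its own subgraph, so it is rejected.

Hence each subgraph is represented once its first vertex has been scanned, and it remains represented afterwards. The final list contains exactly one seed from each $H_r$. Every row has inner product greater than $\theta$ with the seed from its own subgraph and less than $\theta$ with the others, so Step 3 assigns every vertex correctly. ∎
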